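# Optimal constants in data-dependent generalisation error bounds for the AUC and its higher-order analogues

Claude

*Autonomous unpublished manuscript*

## Abstract

Usunier, Amini and Gallinari bounded the generalisation error of the AUC by twice a Rademacher average in which each pair is weighted by the sum of the signs of its two examples. We determine how far this factor can be improved, and how far the bound extends beyond pairs. For bounded losses averaged over all $k$-tuples of independent examples with prescribed labels, the best constant valid for all classes is the value of an extremal problem for polynomials. We construct finite classes on which every smaller constant fails, whatever vanishing remainder is added.

For one positive example against an odd number of negatives, and for one-sample U-processes of every order, we solve the problem in closed form. The constant is a sum over Gauss–Legendre nodes, of size $4\ln k+O(1)$. With one example from each of $k$ labels, it is $2(1+\frac12+\dots+\frac1k)-o(1)$. The factor 2 is optimal for the AUC and fails at every order $k\ge3$. It already fails for the volume under the three-class ROC surface, and the softmax loss requires a logarithmic factor.

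## 1. Introduction

A ranking function is usually trained by comparing examples with one another. The Area Under the ROC Curve (AUC) compares one positive example with one negative example. Listwise and contrastive losses compare one positive with $K$ negatives. The volume under the ROC surface compares $k$ examples with different labels. In each case the empirical risk is an average over tuples which share examples, so its terms are dependent.

Usunier et al. (2005a) dealt with this dependence by giving a random sign to each example. For $n$ positives $x_i$, $m$ negatives $x'_j$ and a class $\mathcal Q$ of losses with values in $[0,1]$, the core of their main theorem is

$$\mathbb E\sup_{Q\in\mathcal Q}\big(\mathbb EQ-\hat{\mathbb E}_SQ\big)\le 2\,\mathbb E\sup_{Q\in\mathcal Q}\frac1{nm}\sum_{i,j}(\sigma_i+\nu_j)\,Q(x_i,x'_j).\tag{1}$$

The right-hand side can be estimated from the training set, and no assumption on the size of the class is needed. Their proof uses an identity specific to pairs, and they conclude by asking for further study of this average.

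The average makes sense for $k$-tuples, each weighted by the sum of its $k$ signs. We ask which constant must then replace 2. We characterise it for every pattern of labels and obtain the values below. Here $H_k=\sum_{j\le k}1/j$ and

$$G_r=\sum_{i=1}^r\frac{w_i}{1-|z_i|},\tag{2}$$

where $z_i$ and $w_i$ are the nodes and weights of the $r$-point Gauss–Legendre rule on $[-1,1]$.

| Arguments of the loss | Best constant over all bounded classes |
|---|---|
| one positive, one negative | $2$ |
| one positive, two negatives | $34/9$ |
| one positive, three negatives | $3+\sqrt3$ |
| one positive, $K$ negatives, $K$ odd | $G_{(K+1)/2}$ |
| $k$ examples from one sample | $G_{\lceil k/2\rceil}$ |
| one example from each of three labels | $10/3$ |
| one example from each of $k$ labels | $2H_k-o(1)$ |

Each entry is both a bound that holds at all sample sizes and a matching lower bound for large samples. We also show that the failure of the factor 2 occurs for losses used in practice.

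Section 2 reviews earlier work. Section 3 reduces the question to one about polynomials, and section 4 calculates the constants. Section 5 treats standard ranking losses.

## 2. Related work

Agarwal et al. (2005) gave distribution-free bounds for the AUC. Usunier et al. (2005b) and Clémençon et al. (2008) obtained Rademacher bounds by splitting the pairs into blocks of independent terms. That method extends to any order, but it attaches signs to tuples and so leads to a different complexity from the one in (1). Yang et al. (2021) studied a Rademacher complexity for the multiclass AUC, whose terms are still pairs. For one example from each of $k$ labels, symmetrising one label at a time extends (1) with constant $2k$.

For degenerate U-processes of order $k$, symmetrisation by products of signs costs a factor $2^k$ (Sherman, 1994; Song et al., 2019). Chen and Kato (2020) analysed a centred Gaussian version of our average, the jackknife multiplier bootstrap, under entropy conditions. For Euclidean classes and sample sizes large compared with $k^2$, Minsker and Yao (2026) showed that the linear term of Hoeffding's decomposition governs the supremum. We make no entropy assumption, and our extremal classes lie outside the range of these results.

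The closest work concerns the inequality of Pisier (1986) for Banach-valued functions on the discrete cube. Talagrand (1993) showed that its constant must grow logarithmically with the dimension. Eskenazis and Ivanisvili (2020, Theorem 3) proved it with constant $3(\ln k+1)$ for functions of degree $k$, which is the right order. Logarithmic growth is thus a known phenomenon on the cube, and our theorem 9 is in the spirit of Talagrand's example. Applied to a sample and a ghost sample, however, Pisier's inequality evaluates the loss on tuples that mix the two, so its right-hand side is not the observable average in (1). For that average, we know of no earlier determination of the best constant at any order above two.

We borrow two ideas. The differentiation with respect to the bias of random signs in lemma 2 comes from Ivanisvili et al. (2020). The use of Gauss quadrature together with a one-sided interpolating polynomial goes back to Markov and Stieltjes (see Bojanic & DeVore, 1966).

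## 3. An optimal generalisation error bound

### 3.1. Notations and Definitions

There are $s$ labels, with distributions $\mathcal D_1,\dots,\mathcal D_s$ on a space $\mathcal X$. The sample $S=(x_v)_{v\in V}$ consists of independent examples. The index set $V$ is the disjoint union of sets $V_l$ of size $n_l$, and $x_v\sim\mathcal D_l$ for $v\in V_l$.

A *type* is a vector $d=(d_1,\dots,d_s)$ of positive integers, and its *order* is $k=\sum_ld_l$. We assume $n_l\ge d_l$ and put

$$N=\min_ln_l,\qquad \tau=\sum_l\frac{d_l^2}{n_l}.$$

Let $\mathcal T$ be the set of lists of $k$ distinct indices whose first $d_1$ entries lie in $V_1$, next $d_2$ in $V_2$, and so on. Let $\mathcal Q$ be a countable class of measurable functions from $\mathcal X^k$ to $[0,1]$. We write $\hat{\mathbb E}_SQ=|\mathcal T|^{-1}\sum_{T\in\mathcal T}Q(x_T)$, and $\mathbb EQ$ for its expectation. The quantities to be bounded are

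$$Z(S)=\sup_{Q\in\mathcal Q}\big(\mathbb EQ-\hat{\mathbb E}_SQ\big),\qquad\Delta=\mathbb EZ(S).$$

For $\sigma\in\mathbb R^V$, set

$$W(Q,S,\sigma)=\frac1{|\mathcal T|}\sum_{T\in\mathcal T}\Big(\sum_{v\in T}\sigma_v\Big)Q(x_T).$$

With independent Rademacher variables $\sigma_v$, define

$$\hat R=\mathbb E_\sigma\sup_{Q\in\mathcal Q}W(Q,S,\sigma),\qquad R=\mathbb E_S\hat R.$$

For $d=(1,1)$, the complexity $R^{AUC}_{n,m}$ of Usunier et al. (2005a) equals $2R$. We denote by $\bar\sigma_l$ the mean of $\sigma_v$ over $V_l$, so that $\mathbb E|\bar\sigma_l|\le n_l^{-1/2}$.

Finally, let $\mathcal P_d$ be the space of real polynomials $P(t_1,\dots,t_s)$ of degree at most $d_l$ in $t_l$. With $\mathbf 1=(1,\dots,1)$, define

$$\|P\|=\max_{t\in[-1,1]^s}\sum_{l=1}^s(1-|t_l|)\,|\partial_lP(t)|,\tag{3}$$

$$C_d=\max\big\{P(\mathbf 1)-P(-\mathbf 1):P\in\mathcal P_d,\ \|P\|\le1\big\}.\tag{4}$$

The maximum exists because (3) is a norm on the finite-dimensional space $\mathcal P_d$ modulo constants.

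### 3.2. Main result

**Theorem 1.** *Fix a type $d$.*

*(i) For all sample sizes, distributions and classes as above, $\Delta\le C_dR$. Moreover, each of the following holds with probability at least $1-\delta$:*

$$Z(S)\le C_dR+\sqrt{\tfrac\tau2\ln\tfrac1\delta},\qquad Z(S)\le C_d\hat R+(1+C_d\sqrt k)\sqrt{\tfrac\tau2\ln\tfrac1\delta}.$$

*(ii) Let $0\le C<C_d$. There are $\kappa>0$ and $N_0$, depending only on $d$ and $C$, such that whenever $N\ge N_0$, some distributions and some finite class satisfy*

$$Z(S)\ge C\max(R,\hat R)+\kappa\quad\text{for every sample }S.$$

*Proof.* We show that every class produces a polynomial, and that every polynomial produces a class.

**Lemma 2.** *For every finite class there is $P\in\mathcal P_d$ with $P(\mathbf 1)-P(-\mathbf 1)=\Delta$ and $\|P\|\le R$.*

*Proof (of lemma 2).* Let $Q^*$ attain $Z(S)$, and let $\tilde S$ be an independent copy of $S$. Given $t\in[-1,1]^s$, write $t_v=t_l$ for $v\in V_l$. Draw independent signs $\eta_v$ with means $t_v$, independently of $(S,\tilde S)$. The mixed sample $S^\eta$ uses $x_v$ when $\eta_v=-1$ and $\tilde x_v$ when $\eta_v=1$. Put

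$$P(t)=\mathbb E\big[\hat{\mathbb E}_{S^\eta}Q^*\big].$$

Since $Q^*$ is independent of $\tilde S$, we have $P(\mathbf 1)-P(-\mathbf 1)=\Delta$.

For each tuple $T$, the conditional expectation $\mathbb E[Q^*(x^\eta_T)\mid\eta]$ is a function $g_T$ of the signs $\eta_T$ alone, and this function does not depend on $t$. Hence

$$P(t)=\frac1{|\mathcal T|}\sum_{T}\ \sum_{\eta_T\in\{-1,1\}^k}g_T(\eta_T)\prod_{v\in T}\frac{1+t_v\eta_v}2,\tag{5}$$

so $P\in\mathcal P_d$.

Fix $t\in(-1,1)^s$, let $\epsilon_l$ be the sign of $\partial_lP(t)$, and set

$$\xi_v=\epsilon_l\,\frac{(1-|t_l|)\,\eta_v}{1+t_l\eta_v}\qquad(v\in V_l).$$

These variables are independent, centred and bounded by 1 in absolute value. Differentiating (5) gives

$$\sum_l(1-|t_l|)\,|\partial_lP(t)|=\mathbb E\,W(Q^*,S^\eta,\xi)\le\mathbb E\max_QW(Q,S^\eta,\xi).\tag{6}$$

Conditionally on $\eta$, the sample $S^\eta$ has the law of $S$. It is therefore independent of $\xi$. Given all the preceding variables, draw independent signs $\sigma_v$ with means $\xi_v$. Unconditionally, these are independent Rademacher variables, independent of $S^\eta$. Since $W$ is linear in its last argument, Jensen's inequality bounds the right-hand side of (6) by $R$. The bound extends to the closed cube by continuity. □

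For the converse, we use a setting that will serve for all our examples. Let $\mathcal X=\{1,\dots,s\}\times[0,1)$, and let $\mathcal D_l$ be uniform on $\{l\}\times[0,1)$. Cut each of these $s$ intervals into $|V|^2$ equal cells. Let $\mathcal A$ be the finite family of unions of at most $|V|$ cells. Every sample is contained in some $A\in\mathcal A$, while

$$\mathcal D_l(A)\le1/|V|\le1/N\qquad\text{for all }A\in\mathcal A\text{ and all }l.\tag{7}$$

**Lemma 3.** *Let $g:\{-1,1\}^k\to[0,1]$. Let $P(t)$ be the expectation of $g$ when its arguments are independent and those with label $l$ have mean $t_l$. For $A\in\mathcal A$, let $b_A$ equal $-1$ on $A$ and $1$ elsewhere, and put*

$$Q_A(x_1,\dots,x_k)=g\big(b_A(x_1),\dots,b_A(x_k)\big).$$

*Then, for every sample, the class $\{Q_A:A\in\mathcal A\}$ satisfies*

$$Z(S)\ge P(\mathbf 1)-P(-\mathbf 1)-\frac kN,\qquad \mathbb E_\sigma\max_A|W(Q_A,S,\sigma)|\le\|P\|+\frac k{\sqrt N}+\frac{k^3}N.$$

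*Proof (of lemma 3).* If $A$ contains the sample, then $\hat{\mathbb E}_SQ_A=P(-\mathbf 1)$, and (7) gives $\mathbb EQ_A\ge P(\mathbf 1)-k/N$. This is the first inequality.

Now fix any $A$, $S$ and $\sigma$. Put $b_v=b_A(x_v)$, and let $t_l$ be the mean of $b_v$ over $V_l$. In the definition of $W$, replace the uniform tuple by $k$ independent uniform indices with the same labels. A repetition has probability at most $\binom k2/N$ and the summand lies in $[-k,k]$, so $W$ changes by at most $k^3/N$.

Let $u_j(\pm1)$ be the expectation of $g$ under the means $t$ when its $j$-th argument is fixed to $\pm1$. Let $U_l$ be the sum of the $u_j$ over the arguments with label $l$. Then

$$0\le U_l\le d_l,\qquad U_l(1)-U_l(-1)=2\,\partial_lP(t),$$

and the modified value of $W$ is $\sum_ln_l^{-1}\sum_{v\in V_l}\sigma_vU_l(b_v)$.

In the $l$-th term, subtract from $U_l$ its value at the more frequent of the two values of $b_v$. Only a fraction $(1-|t_l|)/2$ of the indices then contribute, so

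$$\Big|\frac1{n_l}\sum_{v\in V_l}\sigma_vU_l(b_v)\Big|\le d_l|\bar\sigma_l|+(1-|t_l|)\,|\partial_lP(t)|.$$

Thus $|W|\le\|P\|+\sum_ld_l|\bar\sigma_l|+k^3/N$ for all $A$ at once. Taking the expectation over $\sigma$ gives the second inequality. □

We return to theorem 1. Lemma 2 and (4) give $\Delta\le C_dR$ for finite classes, and monotone convergence extends this to countable ones.

McDiarmid's (1989) inequality states that a function of independent variables with bounded differences $c_v$ exceeds its mean by more than $(\frac12\sum_vc_v^2\ln\frac1\delta)^{1/2}$ with probability at most $\delta$. An index in $V_l$ belongs to a fraction $d_l/n_l$ of the tuples. Changing its example therefore moves $Z$ by at most $d_l/n_l$. It moves $\hat R$ by at most $\sqrt k\,d_l/n_l$, because $\mathbb E|\sum_{v\in T}\sigma_v|\le\sqrt k$. Applying the inequality to $Z$ and to $Z-C_d\hat R$ proves (i).

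For (ii), note that every monomial of $\mathcal P_d$ is the expectation of a product of distinct arguments. Hence a maximiser in (4) is the expectation of some real function $g$. After an increasing affine change, $g$ takes values in $[0,1]$ and its polynomial satisfies

$$\|P\|=\alpha>0,\qquad P(\mathbf 1)-P(-\mathbf 1)=\alpha C_d.$$

Lemma 3 now gives (ii) with $\kappa=\alpha(C_d-C)/2$. □

The classes in (ii) depend on the sample size. The same constant is needed for a fixed class whose generalisation error tends to zero.

**Corollary 4.** *Fix $d$, a constant $0\le C<C_d$ and a sequence $a_N\to0$, and take $n_1=\dots=n_s=N$. There are distributions and a countable class, independent of $N$, such that $\Delta\to0$ but $\Delta>CR+a_N$ for infinitely many $N$.*

*Proof.* Let $\mathcal Q_N$ be the classes just constructed, and take $\mathcal Q=\bigcup_j\frac1{j!}\mathcal Q_{N_j}$. Write $R^*=\mathbb E\sup|W|$, which is subadditive under unions. A single function has $R^*\le\sqrt\tau$, so $R^*\to0$ for every fixed finite class.

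Choose $N_j>N_{j-1}$ so large that, at $N=N_j$, both $|a_N|$ and the value of $R^*$ on the first $j-1$ pieces are at most $1/(j+1)!$. The pieces after the $j$-th contribute at most $k/(j+1)!$ in total. Along $N=N_j$, lemma 3 therefore gives

$$j!\,(CR+a_N)\le\alpha C+o(1),\qquad j!\,\Delta\ge\alpha C_d-o(1).$$

Finally, $\limsup_NR\le k/(j+1)!$ for every $j$, so $\Delta\le C_dR\to0$. □

## 4. Calculating the constant

Three properties follow directly from (3) and (4).

- Deleting a label or lowering some $d_l$ cannot increase $C_d$, since it shrinks $\mathcal P_d$.
- Merging two labels, and adding their degrees, cannot decrease $C_d$, since identifying two variables does not increase $\|P\|$.
- A maximiser may be replaced by its odd part $(P(t)-P(-t))/2$.

In one variable, the problem is to maximise the integral of a polynomial bounded by $1/(1-|t|)$ in absolute value. The next lemma, proved in Appendix A, supplies the extremal polynomial.

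**Lemma 5.** *For every $r\ge1$ there is a polynomial $q$ of degree at most $2r-2$ such that $|q(t)|\le1/(1-|t|)$ on $(-1,1)$ and $q(z_i)=1/(1-|z_i|)$ at all $r$ Gauss–Legendre nodes.*

**Theorem 6.** *For every type $d$ of order $k$,*

$$G_{\lceil\max_ld_l/2\rceil}\le C_d\le G_{\lceil k/2\rceil}.$$

*In particular, $C_{(k)}=G_{\lceil k/2\rceil}$ for all $k$, and $C_{(1,K)}=G_{(K+1)/2}$ for all odd $K$. Moreover,*

$$4H_r-2\le G_r\le4H_r-1,\qquad G_r=4H_r-2\ln2+o(1).$$

*Proof.* The $r$-point rule has positive weights and is exact in degree at most $2r-1$. Take $r=\lceil k/2\rceil$. If $\|P\|\le1$, then $p(t)=P(t,\dots,t)$ has degree at most $k$ and $|p'(t)|\le1/(1-|t|)$. Hence

$$p(1)-p(-1)=\sum_iw_i\,p'(z_i)\le G_r.\tag{8}$$

Conversely, take $r=\lceil d_l/2\rceil$ and $P(t)=\int_0^{t_l}q$, with $q$ from lemma 5. Then $P\in\mathcal P_d$, $\|P\|\le1$ and $P(\mathbf 1)-P(-\mathbf 1)=\sum_iw_iq(z_i)=G_r$.

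To estimate $G_r$, let $L_j$ be the Legendre polynomials, normalised by $L_j(1)=1$. The Christoffel–Darboux identity

$$\frac{L_{j-1}(t)-L_j(t)}{1-t}=\frac1j\sum_{i=0}^{j-1}(2i+1)L_i(t)$$

shows that its left-hand side has integral $2/j$ over $[-1,1]$. The nodes are the zeros of $L_r$, and the rule is symmetric, so

$$\sum_i\frac{w_i}{1-z_i^2}=\sum_i\frac{w_i}{1-z_i}=\int_{-1}^1\frac{1-L_r(t)}{1-t}\,dt=2H_r.$$

Since

$$\frac1{1-|t|}=\frac2{1-t^2}-\frac1{1+|t|},\tag{9}$$

we obtain $G_r=4H_r-\sum_iw_i/(1+|z_i|)$. The last sum lies in $[1,2]$. It tends to $2\ln2$ because Gauss quadrature converges for continuous functions. □

The first values are $G_1=2$, $G_2=3+\sqrt3$ and $G_3=(33+5\sqrt{15})/9$. For pairs, (8) is the midpoint rule $p(1)-p(-1)=2p'(0)$, which involves only unbiased exchanges between $S$ and $\tilde S$. This explains why the argument of Usunier et al. (2005a) loses nothing at order two.

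We next consider $M_k=C_{(1,\dots,1)}$, the constant for $k$ distinct labels. Let $B_j$ denote a binomial variable with parameters $j$ and $1/2$. The following lemma is proved in Appendix B.

**Lemma 7.** *For odd $k$ there are nonnegative numbers $c_0,\dots,c_{k-1}$ with sum $H_k+O(1/k)$ such that*

$$j\,\mathbb E\,c_{a+B_{j-1}}\le1+O(k^{-1/2})$$

*uniformly over integers $j\ge1$ and $a\ge0$ with $a+j\le k$.*

**Theorem 8.** *We have $M_3=10/3$, $M_4=4$, $C_{(1,2)}=34/9$ and, as $k\to\infty$,*

$$2H_k-O\Big(\frac{\ln k}{\sqrt k}\Big)\le M_k\le2H_k.$$

*Every type of order $k$ satisfies $C_d\ge M_k$. In particular, $C_d\ge10/3$ whenever $k\ge3$.*

*Proof.* Let $P$ be affine in each of its $k$ variables, with $\|P\|\le1$. At a point with $j$ zero coordinates, one of them has $|\partial_lP|\le1/j$. Moving it to 1 changes $P$ by at most $1/j$. Starting from the origin and repeating, we get $|P(\mathbf 1)-P(0)|\le H_k$. The same holds for $-\mathbf 1$, so $M_k\le2H_k$.

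By averaging over permutations, we may take $P$ symmetric as well as odd. Let $h_i$ be its value at a vertex with $i$ coordinates equal to 1, and put $c_i=(h_{i+1}-h_i)/2$. Oddness gives $c_i=c_{k-1-i}$.

In each variable, the sum in (3) is convex on $[-1,0]$ and on $[0,1]$. Its maximum is therefore attained on $\{-1,0,1\}^k$. Evaluating it at a point with $a$ ones and $j$ zeros gives

$$\|P\|=\max_{j\ge1,\ a\ge0,\ a+j\le k}j\,\big|\mathbb E\,c_{a+B_{j-1}}\big|,\qquad P(\mathbf 1)-P(-\mathbf 1)=2\sum_ic_i.\tag{10}$$

Every sequence $(c_i)$ arises from a symmetric $P$, for which (10) holds. Lemma 7 thus gives the asymptotic lower bound for odd $k$, and $M_k\ge M_{k-1}$ gives it for even $k$.

For $k=3$ and $c=(u,v,u)$, the constraints with $j=1$ and $j=3$ give $u\le1$ and $u+v\le2/3$. Hence $2(2u+v)\le10/3$. The sequence $(1,-\frac13,1)$ satisfies all the constraints and attains this value.

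For $k=4$ and $c=(u,v,v,u)$, the constraints with $j=1$ and $j=4$ give $u\le1$ and $u+3v\le1$. Hence $4(u+v)\le4$, which is attained by the admissible sequence $(1,0,0,1)$.

For $d=(1,2)$, an odd polynomial has the form $P(x,t)=at+x(b+ct^2)$, and the sum in (3) is

$$(1-|x|)\,|b+ct^2|+(1-|t|)\,|a+2cxt|.$$

The points $(0,0)$, $(0,1)$ and $(1,\frac14)$ give $a+b\le1$, $b+c\le1$ and $\min(a,c)\le8/9$. Therefore $2(a+b+c)\le34/9$. Equality holds for $a=c=8/9$ and $b=1/9$. By convexity, admissibility need only be checked at $x=0$ and $x=\pm1$, where

$$\tfrac19+\tfrac89(t^2+1-|t|)\le1,\qquad\tfrac89(1-|t|)(1+2|t|)\le1.$$

The last two assertions follow by merging and deleting labels. □

## 5. Calculating the gap for standard ranking losses

The losses in lemma 3 were designed to be extremal. We now give lower bounds for familiar ones, using the same distributions and the same family $\mathcal A$.

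First take $d=(1,K)$, with $n$ positives and $m\ge K$ negatives. Let the scoring function $f_A$ equal $-\ln(K+2)$ on the negatives in $A$, and 0 elsewhere. For a tuple $(x,x'_1,\dots,x'_K)$, let $\rho$ count the $j$ with $f_A(x)\le f_A(x'_j)$. This is the number of its negatives outside $A$. Two standard losses are functions of $\rho$ on this class.

- The ordered weighted pairwise loss with harmonic weights (Usunier et al., 2009) is $h(\rho)=H_\rho$, with $H_0=0$.
- The softmax loss $\ln\big(1+\sum_je^{f_A(x'_j)-f_A(x)}\big)$ of contrastive learning (van den Oord et al., 2018) is a constant plus $h(\rho)=\ln(1+\rho/2)$.

Both satisfy the hypothesis of the next theorem.

**Theorem 9.** *Suppose $h(0)=0$, $h(K)>0$ and $0\le h(\rho)-h(\rho-1)\le1/\rho$ for $1\le\rho\le K$. For every sample, the class of losses $Q_A=h(\rho)/h(K)$ satisfies*

$$Z(S)\ge1-\frac Km,\qquad\hat R\le\frac1{h(K)}+\frac1{\sqrt n}+\frac K{\sqrt m}.$$

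*Proof.* If $A$ contains the sample, its empirical loss is 0. By (7), its true loss is at least $1-K/m$.

Now fix any $A$, and let $J$ be the set of negative indices whose examples lie outside $A$. If $J$ is empty or equal to $V_2$, the loss is constant on tuples, and $W\le|\bar\sigma_1|+K|\bar\sigma_2|$.

Otherwise, let $j_1,\dots,j_K$ be the negative indices of a uniform tuple. Let $u_1$ and $u_0$ be the mean losses given $j_1\in J$ and given $j_1\notin J$. By symmetry,

$$W=\bar\sigma_1\hat{\mathbb E}_SQ_A+K\bar\sigma_2u_0+\frac Km(u_1-u_0)\sum_{j\in J}\sigma_j.$$

Take $j\in J$ and $j'\in V_2\setminus J$. Exchanging them maps the tuples with $j_1=j$ bijectively onto those with $j_1=j'$. It either preserves $\rho$ or lowers it by one. Hence

$$0\le u_1-u_0\le\frac{\mathbb E[1/\rho\mid j_1\in J]}{h(K)}.$$

Moreover, with $0/0=0$,

$$\frac{K|J|}m\,\mathbb E[1/\rho\mid j_1\in J]=\mathbb E\sum_{i=1}^K\frac{I_{j_i\in J}}\rho\le1.$$

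Thus $W\le|\bar\sigma_1|+K|\bar\sigma_2|+1/h(K)$ for every $A$. Taking the expectation over $\sigma$ completes the proof. □

For both losses, any valid constant is therefore at least $h(K)=\ln K+O(1)$, which is the order of the upper bound in theorem 6. If $K$, $n$ and $m/K^2$ tend to infinity, the empirical Rademacher average tends to 0 while the generalisation gap tends to 1.

Next take one example from each of $k$ labels, with the loss $Q_f=1-I_{f(x_1)<\dots<f(x_k)}$. With ties counted as errors, its risk is one minus the volume under the ROC surface. For $k=2$, this volume is the AUC.

**Theorem 10.** *Fix $k\ge2$ and $\theta\in(0,1]$. There are finite classes of scoring functions, depending on the sample sizes, such that as $N\to\infty$,*

$$\Delta\ge1-(1-\theta)^k-o(1),\qquad R\le\max_{1\le j\le k}\frac{j\theta}2\Big(1-\frac\theta2\Big)^{j-1}+o(1).$$

*Consequently, a bound $\Delta\le CR+o(1)$ that holds uniformly over classes for this loss requires $C\ge2$ when $k=2$, and $C\ge13/6$ when $k=3$.*

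*Proof.* Call a point $(l,u)$ *misplaced* if $u<\theta$ and $(l,u)\notin A$. Let $f_A$ give the score $l$ to a point with label $l$ which is not misplaced. A misplaced point receives $k+1$ if $l=1$, and $-l$ otherwise. A tuple is then correctly ordered exactly when none of its points is misplaced. Choosing $A$ to contain the sample gives $Z(S)\ge1-(1-\theta+1/N)^k$.

For any $A$, let $y_l$ be the fraction of $V_l$ which is misplaced. Let $y_l^+\le y_l$ be the fraction which is misplaced and has sign $+1$. Then

$$W=\sum_l\Big[\bar\sigma_l-\big(\bar\sigma_l-2y_l^++y_l\big)\prod_{i\ne l}(1-y_i)\Big]\le\sum_l|\bar\sigma_l|+\sum_ly_l^+\prod_{i\ne l}(1-y_i^+).$$

Whatever $A$ is, $y_l^+$ is at most the fraction of $V_l$ with $u<\theta$ and sign $+1$. This fraction tends to $\theta/2$ in probability. The last sum is affine in each $y_l^+$, so its maximum over $[0,\theta/2]^k$ is attained at a vertex. Bounded convergence gives the bound on $R$.

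For $k=2$ and $\theta=1$, the two limiting bounds are $1$ and $1/2$. For $k=3$ and $\theta=2/3$, they are $26/27$ and $4/9$. □

## 6. Conclusion and perspectives

The factor 2 in the bound of Usunier et al. (2005a) cannot be lowered, even for the AUC loss itself, and two is the largest order at which it holds for all bounded classes. At higher orders the same average still gives a data-dependent bound, and the exact constant is (4). It lies between $2\ln k+O(1)$ and $4\ln k+O(1)$, and both ends are attained.

Two questions remain open. For $d=(1,K)$ with even $K\ge4$, theorem 6 determines the constant up to $o(1)$ as $K\to\infty$, but we have no closed form. For the volume under the ROC surface, theorem 10 with $\theta=k^{-1/2}$ gives the lower bound $e-o(1)$, while theorem 8 gives the upper bound $2H_k$. We do not know whether this particular loss admits a constant independent of $k$.

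## Appendix A: proof of lemma 5

Write $L=L_r$. We use three classical facts (Szegő, 1975).

1. $L$ has the parity of $r$, its zeros are simple and lie in $(-1,1)$, and $|L|\le1$ on $[-1,1]$.
2. $(1-z^2)L''-2zL'+r(r+1)L=0$.
3. For odd $r$, $|L(t)|\le|L'(0)\,t|$ on $[-1,1]$.

For the third, $L(t)/t$ is a multiple of the Jacobi polynomial $P^{(0,1/2)}_{(r-1)/2}(2t^2-1)$ by Szegő's Theorem 4.1. By his Theorem 7.32.1, the maximum of $|P_j^{(0,1/2)}|$ on $[-1,1]$ is attained at $-1$.

Define

$$q(t)=2\,\frac{1-L(t)^2}{1-t^2}-\frac2\pi\int_0^\infty\frac{y^2}{1+y^2}\cdot\frac{1-L(t)^2/L(\mathrm iy)^2}{t^2+y^2}\,dy.$$

Here $L(\mathrm iy)^2=(-1)^r|L(\mathrm iy)|^2$ is real and nonzero for $y>0$. Since $L(t)^2$ is a polynomial of degree $r$ in $t^2$, both quotients involving $t$ are polynomials of degree $r-1$ in $t^2$.

The coefficients of the second quotient are polynomials in $y$ of degree at most $2r-2$, divided by $L(\mathrm iy)^2$. After multiplication by $y^2$ they are bounded on $(0,\infty)$, because $L$ has at most a simple zero at the origin. So the integral converges coefficient by coefficient, and $q$ is a real polynomial of degree at most $2r-2$.

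For $t\ne0$, we have the elementary integrals

$$\frac2\pi\int_0^\infty\frac{y^2\,dy}{(1+y^2)(t^2+y^2)}=\frac1{1+|t|},\qquad\frac2\pi\int_0^\infty\frac{dy}{(1+y^2)(t^2+y^2)}=\frac1{|t|(1+|t|)}.\tag{11}$$

The first of these and (9) give, for $0<|t|<1$,

$$E(t):=\frac1{1-|t|}-q(t)=L(t)^2\Big(\frac2{1-t^2}-(-1)^rJ(t)\Big),\tag{12}$$

where

$$J(t)=\frac2\pi\int_0^\infty\frac{y^2\,dy}{(1+y^2)(t^2+y^2)\,|L(\mathrm iy)|^2}\ge0.$$

Thus $E$ vanishes at every nonzero node. It remains to show that $0\le E(t)\le2/(1-|t|)$, and that $E(0)=0$ when $r$ is odd.

**Case 1: $r$ is even.** Consider $F(z)=1/\big((1-z^2)L(z)^2\big)$, which has no pole on the imaginary axis. Its residue at a node $z_i$ is

$$\frac1{(1-z_i^2)L'(z_i)^2}\Big(\frac{2z_i}{1-z_i^2}-\frac{L''(z_i)}{L'(z_i)}\Big),$$

which is zero by fact 2. Its residue at 1 is $-1/2$. Closing the imaginary axis in the right half-plane gives $\int_{-\infty}^\infty F(\mathrm iy)\,dy=\pi$. Therefore

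$$0\le J(t)\le\frac2\pi\int_0^\infty F(\mathrm iy)\,dy=1.$$

By (12) and fact 1,

$$0\le E(t)\le\frac2{1-t^2}\le\frac2{1-|t|}.$$

**Case 2: $r$ is odd.** Now (12) gives $E\ge0$ directly. The factorisation

$$L(z)=L'(0)\,z\prod_{z_i>0}(1-z^2/z_i^2)$$

shows that $|L(\mathrm iy)|\ge|L'(0)|\,y$. Together with fact 3 and the second integral in (11), this gives $L(t)^2J(t)\le|t|/(1+|t|)$. Hence

$$0\le E(t)\le\frac{2L(t)^2}{1-t^2}+\frac{|t|}{1+|t|}\le\frac{2+2|t|}{1-t^2}=\frac2{1-|t|}.$$

Since $L(0)=0$, the first of these upper bounds also shows that $E(t)\to0$ as $t\to0$.

In both cases, the inequalities extend to $t=0$ by continuity. □

## Appendix B: proof of lemma 7

Let $\mu_i=\frac12\int_{-1}^1y^i\,dy$, which equals $1/(i+1)$ for even $i$ and 0 for odd $i$. Put

$$c_i=\max(\mu_i,\mu_{k-1-i}).$$

Since $k$ is odd, the two indices have the same parity. With $\gamma$ denoting Euler's constant, the reciprocals of the odd integers up to $x$ sum to $\frac12(\ln(2x)+\gamma)+O(1/x)$. Therefore

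$$\sum_{i=0}^{k-1}c_i=2\sum_{i\text{ odd},\ 1\le i\le k/2}\frac1i+O(1/k)=H_k+O(1/k).$$

Fix $a$ and $j$, and put $Y=a+B_{j-1}$. Because $c_i=c_{k-1-i}$, replacing $a$ by $k-j-a$ does not change $\mathbb Ec_Y$. We may therefore assume $2a+j\le k$. First,

$$\mathbb E\mu_Y=\frac12\int_{-1}^1y^a\Big(\frac{1+y}2\Big)^{j-1}dy\le\frac12\int_{-1}^1\Big(\frac{1+y}2\Big)^{j-1}dy=\frac1j.$$

Next, put $D=2Y-(k-1)$. Then

$$c_Y-\mu_Y\le\Big[\frac1{k-Y}-\frac1{Y+1}\Big]_+=\frac{4[D]_+}{(k+1)^2-D^2}.$$

This is at most $6[D]_+/k^2$ when $D\le k/2$, and at most 1 in all cases.

Since $2a+j\le k$, we have $D\le2B_{j-1}-(j-1)$, which is a sum of $j-1$ independent Rademacher variables. Hence $\mathbb E[D]_+\le\sqrt k/2$, and Hoeffding's inequality gives $\mathbb P(D>k/2)\le e^{-k/8}$. Combining these bounds,

$$j\,\mathbb Ec_Y\le1+k\big(3k^{-3/2}+e^{-k/8}\big)=1+O(k^{-1/2}).\qquad\square$$
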